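\documentclass{siamart}
\usepackage{amsmath,amssymb}

\newcommand{\mathR}{\mathbb{R}}
\newcommand{\mathZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Asynchronous second order Richardson iterations:\\
Momentum thresholds for the partitioned Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the second order Richardson method runs asynchronously on a few threads, only the data passed between threads can be stale. We ask which momentum parameters $\beta$ then give convergence for arbitrary thread speeds and arbitrary, possibly out-of-order, delays. If the recurrence within each thread is stable, we show that a single spectral radius decides the question. We evaluate this criterion for the Jacobi preconditioned finite difference Laplacian with first order parameter $\alpha=1$, for which the known guarantee is $\beta=O(h^2)$ at mesh size $h$. For subdomains at least five grid points thick, with a cut in the middle third of each partitioned direction, the threshold has an explicit positive limit as $h\to0$. The limit is $1/3$ for strips and $3-2\sqrt2$ for rectangles in two dimensions, and $1/5$ for slabs and $(7-3\sqrt5)/2$ for columns in three. In one dimension, with a fixed number $p\ge3$ of threads owning $m$ consecutive unknowns each, the threshold is $1-(2+o(1))(\log m)/m$.
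\end{abstract}

\section{Introduction}

In an asynchronous iteration no processor waits for another. Each one updates its share of the unknowns from whatever values of the other unknowns it has at hand. For a linear iteration with matrix $T$, the theorem of Chazan and Miranker \cite{CM} says that all such executions converge exactly when $\rho(|T|)<1$, where $\rho$ is the spectral radius and the absolute value is taken entrywise; see also \cite{BT,FS00}.

The second order Richardson method for $x=Tx+c$ is
\begin{equation}\label{eq:rich}
x^{k+1}=(1+\beta)\bigl[(1-\alpha)x^k+\alpha(Tx^k+c)\bigr]-\beta x^{k-1},
\end{equation}
and it owes its speed to the momentum parameter $\beta$. Chow, Frommer and Szyld \cite{CFS} wrote \eqref{eq:rich} as a one-step iteration of twice the size and applied the Chazan--Miranker theorem. For $T\ge0$ with $\rho=\rho(T)<1$, $\alpha=1$ and $\beta\ge0$, their condition for asynchronous convergence is
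\begin{equation}\label{eq:cfs}
\beta<\frac{1-\rho}{1+\rho}.
\end{equation}
For their test problem, the Laplacian on a $100\times100$ grid, the bound is about $2.4\cdot10^{-4}$. The synchronous optimum is about $0.94$, and their code, run on up to 20 threads, never failed with $\beta=0.9$.

The model behind \eqref{eq:cfs} allows every value to be stale, including those which a thread has just computed itself. A thread, however, knows its own last two iterates. With one thread the iteration is synchronous, and every $\beta\in[0,1)$ works for the Laplacian. With one unknown per thread, \eqref{eq:cfs} turns out to be necessary. This paper asks what happens in between: \emph{how much momentum does a given partition into threads tolerate, if nothing is assumed about speeds or communication?}

We first give a necessary and sufficient condition (Theorem~\ref{thm:criterion}). For any convergent $T\ge0$ it yields a range of $\beta$ which depends on the coupling inside the threads, and not on $1-\rho$ (Theorem~\ref{thm:positive}). Our main result, Theorem~\ref{thm:main}, concerns the Laplacian in two and three dimensions with $\alpha=1$. If the subdomains are at least five points thick, convergence is guaranteed on every mesh up to the following values $\beta_*$.
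\begin{center}
\begin{tabular}{lcc}
\hline
 & cuts in one direction & cuts in two directions\\
\hline
two dimensions & $1/3$ & $3-2\sqrt2$\\
three dimensions & $1/5$ & $(7-3\sqrt5)/2$\\
\hline
\end{tabular}
\end{center}
These constants are sharp under mesh refinement as soon as each partitioned direction has a cut in its middle third. For the test problem of \cite{CFS}, divided into 20 equal strips, every $\beta\in[0,1/3]$ always gives convergence, and every $\beta\in[0.35,1)$ admits a run which does not converge. In one dimension, with a fixed number $p\ge3$ of equal subdomains, the threshold tends to one, and we determine at what rate (Theorem~\ref{thm:one}).

Among earlier works, \cite{CFS} is the closest. Momentum methods under unbounded delays are also studied in \cite{HHHS,PZH}, by maximum norm contraction arguments which tie the momentum to a margin of diagonal dominance. Results in terms of the size of the delay are given in \cite{CaMa} for first order methods and in \cite{DREAM} for momentum methods. Asynchronous block methods with first order inner iterations are treated in \cite{FS94}. Our criterion has the same form as the $\ell^1$ robust stability test of Khammash and Pearson \cite{KP}, and its necessity is proved by extending the construction in \cite{CM}. Most of our work lies in evaluating it.

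\section{The setting}

Let $T\in\mathR^{n\times n}$ with $I-T$ nonsingular, and let $x^*=Tx^*+c$. The symbol $\ge$ compares matrices entrywise, and $\succeq$ is the semidefinite order. The indices are partitioned into blocks $I_1,\dots,I_p$, one for each thread, and $T_D$ is the corresponding block diagonal part of $T$. We put
\[
B=(1+\beta)\bigl[(1-\alpha)I+\alpha T_D\bigr],\qquad F=(1+\beta)\alpha\,(T-T_D).
\]
A thread holds its block of the current iterate $x$ and of the previous iterate $y$. Given $x^0$ and $x^1$, let $y^1=x^0$. At each instant $k\ge2$ some threads are active. An active thread with block $I_l$ computes
\begin{equation}\label{eq:threaded}
x^k_{I_l}=\bigl(Bx^{k-1}-\beta y^{k-1}+F\tilde x^k+(1+\beta)\alpha c\bigr)_{I_l},
\qquad y^k_{I_l}=x^{k-1}_{I_l},
\end{equation}
where $\tilde x^k_j=x_j^{s_j(k)}$ and $0\le s_j(k)\le k-1$. The other blocks are left unchanged. As in \cite{CFS}, we require only that
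\begin{equation}\label{eq:admissible}
\text{each thread is active infinitely often, and } s_j(k)\to\infty \text{ for each } j.
\end{equation}
We call the parameters \emph{safe} if $x^k\to x^*$ for all $x^0,x^1$ and all runs satisfying \eqref{eq:admissible}.

We use scaled Chebyshev polynomials, defined by $U_{-1}=0$, $U_0=1$ and
\[
U_{t+1}(x;\kappa)=xU_t(x;\kappa)-\kappa U_{t-1}(x;\kappa),\qquad V_t=U_t-\kappa U_{t-2}\quad(t\ge1).
\]
Thus $\sum_tU_tz^t=(1-xz+\kappa z^2)^{-1}$ and $U_t(ax;a^2\kappa)=a^tU_t(x;\kappa)$. If $\lambda_1,\lambda_2$ are the roots of $\lambda^2-x\lambda+\kappa$, then $V_t=\lambda_1^t+\lambda_2^t$. For $K\ge1$ we have
\begin{equation}\label{eq:Kstep}
(1-xz+\kappa z^2)\,P_K(z)=1-V_Kz^K+\kappa^Kz^{2K},
\end{equation}
where
\[
P_K(z)=\sum_{0\le i,j<K}\lambda_1^i\lambda_2^jz^{i+j}
=\sum_{t=0}^{K-1}U_tz^t+\sum_{t=0}^{K-2}\kappa^{K-1-t}U_tz^{2K-2-t}.
\]

The block diagonal matrices $Q_t=U_t(B;\beta)$ describe how a thread responds to what it reads. Let $e^k=x^k-x^*$ and $\tilde e^k=\tilde x^k-x^*$. If thread $l$ is active at the instants $k_1<k_2<\cdots$, induction on $q$ in \eqref{eq:threaded} gives
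\begin{equation}\label{eq:duhamel}
e^{k_q}_{I_l}=\Bigl(Q_qe^1-\beta Q_{q-1}e^0+\sum_{t=0}^{q-1}Q_tF\,\tilde e^{\,k_{q-t}}\Bigr)_{I_l}.
\end{equation}

\section{General partitions}

The matrix which takes over the role of $|T|$ is
\[
H=\sum_{t=0}^\infty|Q_tF|.
\]

\begin{theorem}\label{thm:criterion}
Assume that $\sum_t\|Q_t\|<\infty$. Then the parameters are safe if and only if $\rho(H)<1$. If $\rho(H)\ge1$, there is a non-convergent run from every start for which $x^1-x^0$ has no zero entry.
\end{theorem}

\begin{proof}
Let $\rho(H)<1$. Then $w=(I-H)^{-1}\one$ is positive and $Hw\le\sigma w$ for some $\sigma<1$. We use the norm $\|e\|_w=\max_i|e_i|/w_i$. If $b$ bounds $\|Q_qe^1-\beta Q_{q-1}e^0\|_w$ for all $q$, then \eqref{eq:duhamel} and induction on $k$ give
\[
\|e^k\|_w\le\max\{\|e^0\|_w,\ \|e^1\|_w,\ b/(1-\sigma)\}.
\]
So $L=\limsup_k\|e^k\|_w$ is finite, and $\limsup_k\|\tilde e^k\|_w\le L$ by \eqref{eq:admissible}. Letting $q\to\infty$ in \eqref{eq:duhamel} for each thread, we obtain $L\le\sigma L$ by dominated convergence. Hence $L=0$.

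Now let $\rho(H)\ge1$, and take $f\ge0$, $f\ne0$, with $Hf=\rho(H)f$. Choose a strictly decreasing sequence $\gamma_0,\gamma_1,\dots$ with a positive limit and with $|x^1-x^0|\ge\gamma_0f$. We build the run in phases, so that during phase $l$ each error component $e_j$ takes two values $e_j^-$ and $e_j^+$ with $e_j^+-e_j^-\ge\gamma_lf_j$. Phase $0$ consists of the instants $0$ and $1$.

Given phase $l$, we treat the indices $i$ with $f_i>0$ one after another. The thread owning $i$ performs a long sequence of steps alone. In the step which is followed by $t$ more steps of this sequence, it reads the value with error $e_j^+$ if $(Q_tF)_{ij}\ge0$, and the one with error $e_j^-$ otherwise. Formula \eqref{eq:duhamel} applies with the thread's present state as initial state. As the length of the sequence grows, the final value of $e_i$ therefore tends to
\[
\sum_{t,j}\max\bigl\{(Q_tF)_{ij}e_j^+,\ (Q_tF)_{ij}e_j^-\bigr\}.
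\]
A second sequence, with the opposite choices, brings $e_i$ arbitrarily close to the corresponding sum of minima. The two sums differ by $(H(e^+-e^-))_i\ge\gamma_lf_i$. So long enough sequences produce two values of $e_i$ at least $\gamma_{l+1}f_i$ apart. We close phase $l+1$ with one step of every thread, again reading from phase $l$. The resulting run satisfies \eqref{eq:admissible} and does not converge.
\end{proof}

If $T\ge0$ has zero diagonal, $\alpha=1$, $0\le\beta<1$, and each block is a single index, then $B=0$ and $H=\frac{1+\beta}{1-\beta}T$. In this case the criterion is exactly \eqref{eq:cfs}. The loss comes from the alternating signs of $Q_{2t}=(-\beta)^tI$. Coupling inside a block can prevent these sign changes, and the next lemma reduces their absence to finitely many inequalities.

\begin{lemma}\label{lem:finite}
Let $X$ be a real square matrix, $\kappa_0\ge0$, $K\ge1$ and $V=V_K(X;\kappa_0)$. Suppose that
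\[
U_t(X;\kappa_0)\ge0\ \ (t<K),\qquad V\ge0,\qquad (V^2)_{ii}\ge4\kappa_0^K\ \ \text{for all } i.
\]
Then $U_t(X;\kappa)\ge0$ for all $t$ and all $\kappa\le\kappa_0$.
\end{lemma}

\begin{proof}
Call a formal matrix power series non-negative if all its coefficients are. If $G^{-1}$ and $R$ are non-negative and $R(0)=0$, then so is $(G-R)^{-1}=\sum_j(G^{-1}R)^jG^{-1}$. This applies to
\[
I-Vz^K+\kappa_0^Kz^{2K}I=\bigl(I-\tfrac12Vz^K\bigr)^2-\bigl(\tfrac14V^2-\kappa_0^KI\bigr)z^{2K}.
\]
Since $P_K(z)$ is non-negative, \eqref{eq:Kstep} shows that $G=I-Xz+\kappa_0z^2I$ has a non-negative inverse. Now apply the same observation to this $G$ and $R=(\kappa_0-\kappa)z^2I$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $T\ge0$, $\rho(T)<1$, $0<\alpha\le1$ and $0\le\beta<1$. If $Q_t\ge0$ for all $t$, then $H=(I-T_D)^{-1}(T-T_D)$ and the parameters are safe. This is the case whenever
\begin{equation}\label{eq:general}
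\frac{4\beta}{(1+\beta)^2}\le\min_i\Bigl(\bigl[(1-\alpha)I+\alpha T_D\bigr]^2\Bigr)_{ii}.
\end{equation}
\end{theorem}

\begin{proof}
For $0<z\le1$ we have $1/z+\beta z\ge1+\beta>\rho(B+F)\ge\rho(B)$, so $I-Bz+\beta z^2I$ is nonsingular. By Pringsheim's theorem, a power series with non-negative coefficients has a singularity at its radius of convergence, if that is finite. Hence $\sum_tQ_tz^t$ converges beyond $z=1$, and
\[
H=\bigl((1+\beta)I-B\bigr)^{-1}F=(I-T_D)^{-1}(T-T_D).
\]
This block Jacobi matrix comes from a regular splitting of the nonsingular M-matrix $I-T$, so $\rho(H)<1$; see \cite[Chapter 3]{Varga}. Condition \eqref{eq:general} gives $Q_t\ge0$ by Lemma~\ref{lem:finite} with $X=B$, $\kappa_0=\beta$ and $K=1$.
\end{proof}

For example, take the five-point Laplacian, $\alpha=1$, and any partition in which every grid point has at least two neighbors in its own block. The right-hand side of \eqref{eq:general} is at least $1/8$, so all $\beta\in[0,1/30]$ are safe on every mesh.

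\section{The Laplacian in two and three dimensions}

From now on $\alpha=1$ and $0\le\beta<1$. The matrix $T$ is the Jacobi matrix of the Dirichlet Laplacian $\hat A$ on the grid $\{1,\dots,N\}^d$, and $h=1/(N+1)$. In each of the first $r$ coordinate directions we divide $\{1,\dots,N\}$ into intervals. The other directions are not divided, and the blocks are the resulting boxes. A cut between $l$ and $l+1$ is \emph{central} if $lh$ and $(l+1)h$ lie in $[1/3,2/3]$.

Let $W$ and $C$ be the adjacency matrices of the grid edges within blocks and between blocks, respectively, and put
\[
M=2dI-W,\qquad a=\frac{1+\beta}{2d},\qquad \kappa=\frac{\beta}{a^2}.
\]
Then $\hat A=M-C$, $B=aW$, $F=aC$ and $Q_t=a^tU_t(W;\kappa)$. Since $B$ is symmetric with $\rho(B)<1+\beta$, the $Q_t$ decay geometrically, and $a\sum_tQ_t=M^{-1}$. A point outside a box has at most one neighbor in it, so $|Q_tC|=|Q_t|C$. Writing $Q_t^-\ge0$ for the negative part of $Q_t$, we get
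\begin{equation}\label{eq:Gamma}
H=\Gamma C,\qquad \Gamma=a\sum_t|Q_t|=M^{-1}+2a\sum_tQ_t^-.
\end{equation}
The spectral radius of the block Jacobi matrix is
\[
\rho_J=\rho(M^{-1}C)=\max_{f\ne0}\frac{f^TCf}{f^TMf}.
\]

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, $r\in\{1,2\}$ and $\nu=2d-r$, and let $\beta_*$ be the root in $(0,1)$ of
\[
4d^2\beta=\nu(1+\beta)^2.
\]
\begin{itemize}
\item[(i)] If every interval has at least five points, then every $\beta\in[0,\beta_*]$ is safe.
\item[(ii)] If each of the $r$ directions has a central cut, then every safe $\beta$ satisfies $\beta<\beta_*+c_0/N$ for $r=1$, and $\beta<\beta_*+c_0/\log N$ for $r=2$. Here $c_0$ is an absolute constant.
\end{itemize}
\end{theorem}

The value $\beta_*$ has a simple origin. At a point with $\nu$ neighbors in its own block, the diagonal entry of $Q_2$ is $a^2(\nu-\kappa)$, and this becomes negative when $\beta$ passes $\beta_*$. The theorem says that this first sign change at the cuts is fatal on fine meshes, and that nothing goes wrong before it.

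For $r=1$ we have $\beta_*=1/(2d-1)$. At this value, the recurrence on the infinite lattice is that of the non-backtracking random walk, with $U_t-U_{t-2}$ counting the walks of length $t$; see \cite{ABLS,BBG}. This known source of positivity does not prove (i), since $U_2-U_0$ has negative diagonal entries at the boundary of a block. We use Lemma~\ref{lem:finite} instead.

Let $X_m$ be the adjacency matrix of a path with $m$ points, and let $\chi_q=U_q(X_m;1)$. Induction on $q$ gives the standard description of these matrices. For $0\le q<m$, the entry $(\chi_q)_{ij}$ is $1$ if
\[
i+j+q\text{ is even}\quad\text{and}\quad|i-j|\le q\le\min\{i+j-2,\ 2m-i-j\},
\]
and it is $0$ otherwise. These matrices have no zero row, as $j=|i-1-q|+1$ shows. Moreover,
\begin{equation}\label{eq:fold}
\chi_m=0,\qquad \chi_{m+q}=-\chi_{m-q}\quad(1\le q\le m).
\end{equation}

A superscript $\circ$ will refer to the auxiliary problem in which each of the $d-r$ undivided coordinates is periodic, with period $2N+2$.

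\begin{lemma}\label{lem:table}
Under the assumptions of Theorem~\ref{thm:main}(i), $U_t(W^\circ;\kappa)\ge0$ for all $t$ and all $\kappa\le\nu$.
\end{lemma}

\begin{proof}
It suffices to consider one block. Let $S$ be the cyclic shift of order $2N+2$. For $\mu$ in $\Lambda=\mathZ_{\ge0}^{\,r}\times\mathZ^{d-r}$, put $|\mu|=\sum_j|\mu_j|$ and
\[
E_\mu=\chi_{\mu_1}\otimes\cdots\otimes\chi_{\mu_r}\otimes S^{\mu_{r+1}}\otimes\cdots\otimes S^{\mu_d},
\]
where each $\chi$ belongs to the interval in its direction. Then $W^\circ E_\mu=\sum_{\mu'\sim\mu}E_{\mu'}$, the sum being over the lattice neighbors of $\mu$ in $\Lambda$. Hence
\[
U_t(W^\circ;\nu)=\sum_\mu u_t(\mu)E_\mu,\qquad V:=V_K(W^\circ;\nu)=\sum_\mu v_K(\mu)E_\mu,
\]
where $u_{-1}=0$, $u_0$ is the indicator of the origin, and
\begin{align*}
u_{t+1}(\mu)&=\sum_{\mu'\sim\mu}u_t(\mu')-\nu\,u_{t-1}(\mu),\\
v_K(\mu)&=\sum_{\mu'\sim\mu}u_{K-1}(\mu')-2\nu\,u_{K-2}(\mu).
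\end{align*}
The coefficients of degree $t$ vanish unless $|\mu|\in\{t,t-2,\dots\}$. For $|\mu|=t$ they are the multinomial coefficients $t!/\prod_j|\mu_j|!$, and $u_2(0)=0$ in all four cases. Table~\ref{tab:coef} gives our choice of $K$ and all remaining coefficients of $u_t$, $t<K$, and of $v_K$. None is negative.

\begin{table}[htb]
\caption{Coefficients with $|\mu|$ less than the degree $t$, up to the symmetries of $\Lambda$. For $d=2$, the brackets belong to $|\mu|=l=t-2,t-4,\dots$ and list the values at $(l,0),(l-1,1),\dots,(0,l)$. For $d=3$, each value is preceded by $\mu_1\mu_2\mu_3$.}
\label{tab:coef}
\centering
\footnotesize
\begin{tabular}{ccccl}
\hline
$(d,r)$ & $\nu$ & $K$ & & coefficients\\
\hline
$(2,1)$ & 3 & 7 & $u_3$ & $[2,0]$\\
 & & & $u_4$ & $[6,2,1]$, $[2]$\\
 & & & $u_5$ & $[12,9,4,3]$, $[6,5]$\\
 & & & $u_6$ & $[20,24,15,10,6]$, $[18,18,9]$, $[10]$\\
 & & & $v_7$ & $[27,35,14,0,7,7]$, $[14,21,28,7]$, $[28,7]$\\
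\hline
$(2,2)$ & 2 & 4 & $u_3$ & $[1,1]$\\
 & & & $v_4$ & $[1,0,1]$, $[2]$\\
\hline
$(3,1)$ & 5 & 5 & $u_3$ & 100: 4;\ \ 010: 2\\
 & & & $u_4$ & 200: 12;\ \ 110: 14;\ \ 020: 7;\ \ 011: 6;\ \ 000: 12\\
 & & & $v_5$ & 300: 19;\ \ 210: 30;\ \ 120: 25;\ \ 111: 10;\\
 & & & & 030: 10;\ \ 021: 5;\ \ 100: 40;\ \ 010: 25\\
\hline
$(3,2)$ & 4 & 4 & $u_3$ & 100: 3;\ \ 001: 1\\
 & & & $v_4$ & 200: 5;\ \ 110: 8;\ \ 101: 0;\ \ 002: 0;\ \ 000: 8\\
\hline
\end{tabular}
\end{table}

All matrices $E_\mu$ which occur are non-negative, except when $(d,r)=(2,1)$ and the interval has $m=5$ or $m=6$ points. There we eliminate $\chi_6$ and $\chi_7$ by \eqref{eq:fold}. For $m=6$, this lowers $v_7(5,0)$ to $26$. For $m=5$, it lowers $u_6(4,0)$ to $19$, $v_7(4,\pm1)$ to $28$, and $v_7(3,0)$ to $13$. In every case, then, $U_0,\dots,U_{K-1}$ and $V$ are non-negative combinations of matrices with entries $0$ and $1$.

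Since $V$ is symmetric, $(V^2)_{ii}=\sum_jV_{ij}^2$. This is at least the sum of the squared coefficients of those $E_\mu$ with $\mu_1,\dots,\mu_r\le4$, as they have no zero row. The following terms suffice.
\begin{itemize}
\item For $(d,r)=(2,1)$, the points $(4,\pm3)$, $(3,\pm4)$, $(4,\pm1)$, $(1,\pm2)$ and $(1,0)$ contribute at least $4\cdot35^2+5\cdot28^2=8820\ge4\cdot3^7$.
\item For $(2,2)$, the points with $|\mu|=4$ contribute $70\ge4\cdot2^4$.
\item For $(3,1)$, twelve points with $|\mu|=5$ have coefficient $30$ and twelve have coefficient $20$. They contribute $15600\ge4\cdot5^5$.
\item For $(3,2)$, six points with $|\mu|=4$ have coefficient $12$ and five have coefficient $6$. They contribute $1044\ge4\cdot4^4$.
\end{itemize}
Thus Lemma~\ref{lem:finite} applies with $\kappa_0=\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $w_i=\prod_{j\le r}\sin(\pi hi_j)$. This vector is positive on both grids, and $\hat A^\circ w=2r(1-\cos\pi h)w>0$. In particular $\rho(T^\circ)<1$. As $\beta\le\beta_*$ means $\kappa\le\nu$, Lemma~\ref{lem:table} and Theorem~\ref{thm:positive} give $H^\circ=(M^\circ)^{-1}C^\circ$. Therefore
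\[
w-H^\circ w=(M^\circ)^{-1}\hat A^\circ w>0.
\]
Odd extension in the undivided coordinates carries the action of $W$ and $C$ to that of $W^\circ$ and $C^\circ$. So $(Q_tF)_{ij}$ is a signed sum of the entries $(Q_t^\circ F^\circ)_{ij'}$ over the $2^{d-r}$ mirror images $j'$ of $j$. Different points have disjoint sets of images, and $w_{j'}=w_j$. It follows that $(Hw)_i\le(H^\circ w)_i<w_i$ at every point of the original grid. Hence $\rho(H)<1$.

(ii) Let $\beta>\beta_*$ be safe, so that $\rho(H)<1$. Put
\[
\eta=a(\beta-\nu a^2)=\frac{a\nu}{4d^2}\,(\beta-\beta_*)(\beta_*^{-1}-\beta)>0.
\]
Since $\beta-\beta_*$ is at most an absolute constant times $\eta$, it suffices to bound $\eta$, and we may assume $N\ge6$.

Let the columns of $Y$ be the unit vectors of those points which have at most $\nu$ neighbors in their own block. At these points $a(Q_2)_{ii}\le-\eta$. By \eqref{eq:Gamma},
\[
H\ge\Gamma_0C\ge0,\qquad \Gamma_0=M^{-1}+2\eta YY^T\succ0.
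\]
Thus $\rho(\Gamma_0C)<1$, which implies $\Gamma_0^{-1}\succ C$. From $M\one\ge Y\one$ we see that the symmetric non-negative matrix $Y^TM^{-1}Y$ has row sums at most one, so $Y^TM^{-1}Y\preceq I$. The Woodbury formula now gives
\begin{align*}
\Gamma_0^{-1}&=M-MY\bigl((2\eta)^{-1}I+Y^TM^{-1}Y\bigr)^{-1}Y^TM\\
&\preceq M-\frac{2\eta}{1+2\eta}\,MYY^TM.
\end{align*}
Consequently,
\begin{equation}\label{eq:test}
\frac{2\eta}{1+2\eta}\,\|Y^TMf\|_2^2<f^T\hat Af\qquad\text{for all } f\ne0.
\end{equation}

For $r=1$, take $f\ne0$ with $Cf=\rho_JMf$. Then $Mf$ is supported next to the cuts, so $Mf=YY^TMf$ and
\[
f^T\hat Af=(1-\rho_J)(Mf)^TM^{-1}(Mf)\le(1-\rho_J)\|Y^TMf\|_2^2.
\]
By \eqref{eq:test}, $2\eta<1/\rho_J-1$. We bound $\rho_J$ from below by its Rayleigh quotient at the lowest eigenvector $\phi$ of $\hat A$, and obtain
\begin{equation}\label{eq:explicit}
2\eta<\frac{\phi^T\hat A\phi}{\phi^TC\phi}=\frac{2d(1-\cos\pi h)}{4h\Sigma}\le\frac{d\pi^2h}{4\Sigma},
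\end{equation}
where $\Sigma=\sum_l\sin(\pi hl)\sin(\pi h(l+1))$ is a sum over the cuts. A central cut gives $\Sigma\ge3/4$, so $\eta=O(1/N)$.

For $r=2$, let the central cuts follow the indices $l_1$ and $l_2$, and let $R=\lfloor N/3\rfloor$. On the planar grid, define $g=1$ at $(l_1,l_2)$, and $g=\max\{0,1-\log s/\log R\}$ at maximum norm distance $s\ge1$ from that point. There are $8s+4$ edges between the distances $s$ and $s+1$. So the Dirichlet energy of $g$ is at most
\[
\sum_{s=1}^{R-1}\frac{8s+4}{s^2\log^2R}=O(1/\log N),
\]
while $\|g\|_2^2=1+\sum_{s=1}^{R}8s\log^2(R/s)/\log^2R=O(N^2/\log^2N)$.

If $d=2$, take $f=g$. Then $Mf\ge2$ at $(l_1,l_2)$, which is one of the points selected by $Y$. If $d=3$, take $f=g\otimes\psi$, where $\psi>0$ is the lowest eigenvector of $2I-X_N$ with $\|\psi\|_2=1$. Then $Mf\ge2\psi$ on the grid line through $(l_1,l_2)$, and the third direction adds at most $\pi^2h^2\|g\|_2^2$ to the energy. In both cases $\|Y^TMf\|_2^2\ge4$ and $f^T\hat Af=O(1/\log N)$. Hence \eqref{eq:test} gives $\eta=O(1/\log N)$.
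\end{proof}

\section{The Laplacian in one dimension}

For $d=r=1$, the equation for $\beta_*$ has the double root $1$. No sign change occurs until a signal has crossed a whole block, and what matters is how strongly it has been damped by then.

\begin{theorem}\label{thm:one}
Let $d=1$, and let the grid be divided into $p$ intervals of $m$ points each. Fix $p\ge3$ and $\varepsilon\in(0,1)$. For all sufficiently large $m$,
\begin{itemize}
\item[(i)] $\beta$ is safe if $1-\beta\ge(2+\varepsilon)(\log m)/m$,
\item[(ii)] $\beta$ is not safe if $1-\beta\le(2-\varepsilon)(\log m)/m$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $K=m+1$, $\delta=1-a=(1-\beta)/2$ and $\gamma=\delta/a$, so that $\kappa=1-\gamma^2$. On each block, $W=X_m$ and $J=\chi_{m-1}$ is the reversal permutation. We write block diagonal matrices as if they had one block.

(i) With $\chi(z)=\sum_q\chi_qz^q$, we have
\[
I-Wz+\kappa z^2I=\chi(z)^{-1}\bigl(I-\gamma^2z^2\chi(z)\bigr).
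\]
Inverting this shows that $Q_t\ge0$ for $t\le m$. Taking logarithms gives
\[
\sum_{t\ge1}\bigl(V_t(W;\kappa)-V_t(W;1)\bigr)\frac{z^t}{t}=\sum_{j\ge1}\frac{(\gamma^2z^2\chi(z))^j}{j}.
\]
The coefficient of $z^K$ on the right is non-negative, and $V_K(W;1)=-2J$ by \eqref{eq:fold}. So $V=V_K(B;\beta)$ satisfies $V\ge-2a^KJ$, whence $|V|\le V+4a^KJ$. Define
\[
D=I-V+\beta^KI,\qquad Z=V+4a^KJ+\beta^KI\ge0.
\]
Both are polynomials in $W$. Since $\beta\le a\le e^{-\delta}$,
\begin{equation}\label{eq:pert}
\|(I-Z)-D\|_2\le6e^{-\delta K}.
\end{equation}

We may assume $\delta K\ge1$, and we claim that $D\succeq(1+\delta K)^{-2}I$. The eigenvalues of $D$ are $(1-\lambda_1^K)(1-\lambda_2^K)$, where $\lambda_1,\lambda_2$ are the roots of $\lambda^2-(1+\beta)\zeta\lambda+\beta$ for some real $\zeta$ with $|\zeta|\le\cos(\pi/K)$. It is enough to show that $s=\max_i|\lambda_i|$ satisfies $1-s^K\ge1/(1+\delta K)$. If the roots are not real, then $s=\sqrt\beta\le a$, so $s^K\le e^{-1}$, which suffices. If they are real and $s>0$, then
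\[
(1+\beta)|\zeta|=s+\beta/s\ge1+\beta-2\delta(1-s).
\]
As $1-|\zeta|\ge2/K^2$, this gives $1-s\ge1/(\delta K^2)$. Hence $1-s^K\ge1-e^{-1/(\delta K)}\ge1/(1+\delta K)$, and the claim follows.

Let $\xi=6(1+\delta K)^2e^{-\delta K}$. The assumption gives $\delta K\ge(1+\varepsilon/2)\log m$, so $\xi=o(1/m)$ uniformly in $\beta$. By \eqref{eq:pert} and the claim, $I-Z\succeq(1-\xi)D\succ0$. As $Z\ge0$, this implies $\rho(Z)<1$. We now use \eqref{eq:Kstep} with $(x,\kappa)$ replaced by $(B,\beta)$. The polynomial $P_K$ has non-negative coefficients, and $aP_K(1)=M^{-1}D$. Therefore
\[
\Gamma\le aP_K(1)\sum_j(|V|+\beta^KI)^j\le M^{-1}D(I-Z)^{-1}=:\Gamma_1.
\]
The factors commute, so $\Gamma_1^{-1}\succeq(1-\xi)M$, and
\[
\rho(H)\le\rho(\Gamma_1C)=\max_{f\ne0}\frac{f^TCf}{f^T\Gamma_1^{-1}f}\le\frac{\rho_J}{1-\xi}.
\]
Finally, $f^TCf\le2p\max_if_i^2\le2pN\,f^T\hat Af$ by the Cauchy--Schwarz inequality. Thus $1-\rho_J\ge1/(2p^2m+1)$, which exceeds $\xi$ for large $m$. So $\rho(H)<1$.

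(ii) The polynomial $U_{m+1}(x;\kappa)-U_{m+1}(x;1)$ has leading term $m\gamma^2x^{m-1}$. Together with $\chi_{m+1}=-J$, this gives
\[
a(Q_{m+1})_{1m}=-\eta,\qquad \eta=a^{m+2}(1-m\gamma^2).
\]
Now $\delta m\le(1-\varepsilon/2)\log m$, so $m\gamma^2\to0$ and $\eta\ge(1-o(1))m^{-1+\varepsilon/2}$. By \eqref{eq:Gamma},
\[
\Gamma_{11}=\Gamma_{mm}\ge\frac{m}{m+1},\qquad \Gamma_{1m}=\Gamma_{m1}\ge\frac1{m+1}+2\eta.
\]
Since $p\ge3$, there is an interior block. Consider its two end points and their two neighbors outside it. The $2\times2$ submatrix of $H$ with rows at the end points and columns at the neighbors has row sums at least $1+2\eta$. The one with the roles exchanged has row sums at least $m/(m+1)$. Hence $\rho(H)^2\ge(1+2\eta)m/(m+1)>1$ for large $m$.
\end{proof}

\section{Discussion}

We return to the $100\times100$ problem of \cite{CFS}, and suppose that each of 20 threads owns five consecutive grid lines. By Theorem~\ref{thm:main}(i), all $\beta\in[0,1/3]$ are safe, a range more than a thousand times as long as that in \eqref{eq:cfs}. In the other direction, the sum in \eqref{eq:explicit} is
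\[
\Sigma=\frac12\Bigl(19\cos\frac{\pi}{101}+\frac{\sin(6\pi/101)}{\sin(5\pi/101)}\Bigr)>10,
\]
so a safe $\beta>1/3$ must satisfy
\[
\frac{(1+\beta)(3\beta-1)(3-\beta)}{32}=2\eta<0.0049.
\]
The left-hand side increases on $[1/3,1)$ and exceeds $0.0055$ at $\beta=0.35$. Thus no $\beta\in[0.35,1)$ is safe. For this partition, reliable convergence with $\beta=0.9$ can only be explained by restrictions on the runs which actually occur.

To see what the safe parameters are worth, consider a synchronous run. If $N(1-\beta)\to\infty$, its convergence factor $s$ is the larger root of $\lambda^2-(1+\beta)\rho\lambda+\beta$, and
\[
1-s\sim\frac{1+\beta}{1-\beta}\,(1-\rho).
\]
At $\beta_*$, the gain over the first order method is therefore $2$ for strips, $\sqrt2$ for rectangles, $3/2$ for slabs and $3/\sqrt5$ for columns. In one dimension it is of order $m/\log m$, within a logarithmic factor of the gain at the synchronous optimum. That optimum has $1-\beta\sim2\pi/N$, and it is unsafe on fine meshes under the assumptions of Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:one}.

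The shape of the subdomains matters more than their number. In two dimensions, two equal strips have the same limiting threshold as $N/5$ equal strips. A single crossing of central cuts, on the other hand, lowers the limit from $1/3$ to $3-2\sqrt2$. The proof shows why one corner is enough: a function can equal one near a point of the plane and still have arbitrarily small Dirichlet energy.

\section{Conclusion}

Once it is taken into account that a thread never sees its own data late, the admissible momentum need not vanish as $\rho(T)$ approaches one. For the Laplacian with $\alpha=1$ and the partitions considered here, we have located the threshold asymptotically in one, two and three dimensions. Cuts in all three directions of a three-dimensional grid are covered by Theorem~\ref{thm:positive}, but we have not determined their threshold.

The convergence results hold for every run satisfying \eqref{eq:admissible}, and hence in every more restrictive model. The non-convergent runs use the full freedom of that assumption, including long delays and componentwise reads which return an older value after a newer one. Whether the thresholds increase when values are always read in the order in which they were written remains open.

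\end{document}
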